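# Sampling Online Social Networks beyond the Best Single Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online social network can usually be crawled by several random walks on several graphs, and each choice is called a statistic. Wang, Ma, Xu and Li proved that the best weighted average of the resulting estimators has the asymptotic variance of the best single statistic, and that a two-stage strategy approaches this value. We let each statistic measure a different function of the user's profile. This lowers the asymptotic variance to a value $\Lambda$ that can be smaller by any factor and is locally optimal among all strategies and estimators. Our main result gives the cost of learning these functions, and the allocation, from a finite budget. With $M$ samples and $d$ possible profiles, the normalized mean squared error of our algorithm exceeds that of the best bounded choice by $\tilde O(\sqrt{d/M})$ for general walks and by $\tilde O(M^{-1/2}+d/M)$ for reversible walks. The latter rate is minimax optimal up to logarithmic factors. For a given mixing time, the bounds do not depend on the number of users.

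## I. Introduction

Averages over the users of an online social network (OSN) are commonly measured by random walks. One network offers several graphs, such as friendship and shared group membership, and each graph admits several walks. Following Wang, Ma, Xu and Li [1], we call a walk on a graph a *statistic*.

Wang et al. estimate the mean of a property $f$ with each of $K$ statistics and take a weighted average. They show that the smallest possible asymptotic variance is $\sigma_*^2=\min_k\sigma_k^2(f)$, obtained by spending the whole budget on one statistic [1, Theorem 2]. Their main result is that a pilot stage followed by a greedy stage approaches this value [1, Theorem 4 and Corollary 1]. Bandit methods give finite-budget guarantees against the same benchmark when samples are independent [2].

This benchmark assumes that every statistic measures the same function. However, one walk may move quickly between regions and slowly between interests, while another does the opposite. Each should then measure the part of $f$ that it measures well. We ask *1) how much can be gained in this way, and 2) how large a budget is needed to obtain the gain when the walks are unknown.*

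A selection rule learns $K$ numbers, whereas we must learn $K$ functions on $d$ profiles, from dependent samples, while choosing which walk to advance. Our results are the following.

- We identify the optimal asymptotic variance $\Lambda\le\sigma_*^2$ and characterize when equality holds (Theorem 1). The ratio $\sigma_*^2/\Lambda$ is unbounded even for two walks and four profiles (Section V).
- We give a multi-stage algorithm with a finite-budget bound on its mean squared error (Theorem 2). It attains $\Lambda$ on every instance, and two stages suffice for this limit (Corollary 1).
- We show that no strategy improves on $\Lambda$ throughout a neighborhood of any instance (Theorem 3).
- We show that, for reversible walks, the minimax excess over the best bounded choice of functions has order $M^{-1/2}+d/M$ up to logarithmic factors (Theorem 4).

Section II describes the model, and Section III solves the problem for known walks. Section IV presents the algorithm and the lower bounds. Section V evaluates an example, Section VI discusses earlier work, and Section VII concludes. The proofs are in the Appendix.

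## II. Unbiased Graph Sampling

Visiting a user reveals a *profile* in a known set $\mathcal Y$ of size $d$. The profile contains the property of interest, the degrees needed for re-weighting, and any other attributes one chooses to record. Let $\mu$ be the unknown distribution of profiles among the users. The target is $\bar f=\mu(f)$ for a known $f:\mathcal Y\to[-1,1]$.

Statistic $k$ is an irreducible aperiodic Markov chain $(X_t^k)_{t\ge0}$ on a finite set, with unknown kernel $P_k$ and stationary law $\pi_k$. Its $t$-th sample, $t\ge1$, is a profile $Y_t^k$ determined by $X_t^k$. The profile sequence need not be Markov. The stationary law of the profile is
$$\nu_k(y)=r_k(y)\mu(y)/\mu(r_k),$$
where $r_k:\mathcal Y\to[1,R]$ is known. The chains are independent and start from arbitrary states. We call this collection an *instance*, and call it *reversible* if every $P_k$ is reversible.

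The model covers the samplers of [1] whenever they are ergodic. The function $r_k$ is the degree for the simple random walk and for frontier sampling, and it is the degree plus a constant for the walk with uniform restarts. The first and the last of these are reversible.

Let $\tau\ge1$ be an integer with $\|P_k^\tau(x,\cdot)-\pi_k\|_{TV}\le1/4$ for all $k$ and $x$. Then [3, Chapter 4]
$$\|P_k^l(x,\cdot)-\pi_k\|_{TV}\le2^{-\lfloor l/\tau\rfloor}\qquad(l\ge0).\tag{1}$$

From $m$ consecutive samples, statistic $k$ estimates the mean of any $u:\mathcal Y\to\mathbb R$ by the re-weighted average
$$\hat\mu_k(u;m)=\sum_{t=1}^m\frac{u(Y_t^k)}{r_k(Y_t^k)}\Big/\sum_{t=1}^m\frac1{r_k(Y_t^k)}.$$
Let $V_k(h,h')=\sum_{l\in\mathbb Z}\operatorname{Cov}(h(Y_0^k),h'(Y_l^k))$, computed in stationarity. The asymptotic variance of $\hat\mu_k(u;m)$ is $\sigma_k^2(u)=\Gamma_k(u,u)$, where
$$\Gamma_k(u,v)=V_k(H_ku,H_kv),\qquad H_ku=\mu(r_k)\,(u-\mu(u))/r_k.$$
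In particular, $\sigma_k$ is a seminorm. Let $\kappa\ge1$ be the least number such that $\operatorname{Var}_\mu(u)\le\kappa\sigma_k^2(u)$ for all $k$ and $u$, with $\kappa=\infty$ if there is none.

A *strategy* with budget $M$ takes at most $M$ steps. At each step it chooses a statistic, possibly at random and using the profiles seen so far, advances that chain, and observes the new profile. It then outputs an arbitrary estimate $\hat f$. As in [1], the walks run separately. User identities are available only if they are part of the profile.

## III. Mixture Sampling Problem

### A. Sampling Plans

A *plan* $(\mathbf a,\mathbf g)$ consists of budget fractions $a_k\ge0$ with sum one and functions $g_k:\mathcal Y\to\mathbb R$ such that
$$\sum_{k=1}^Ka_kg_k=f.$$
Statistic $k$ receives a fraction $a_k$ of the budget and measures $g_k$. The estimator $\sum_ka_k\hat\mu_k(g_k;a_kM)$ is consistent for $\bar f$, and its asymptotic variance is
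$$\varsigma(\mathbf a,\mathbf g)=\sum_{k=1}^Ka_k\sigma_k^2(g_k).$$
The mixture estimator of [1] with weights $w_k$ is the special case $g_k=(w_k/a_k)f$.

A plan is *$B$-bounded* if $\|g_k\|_\infty\le B$ for all $k$. Let $\Lambda$ be the infimum of $\varsigma$ over all plans. For $B\ge1$, let $\Lambda_B$ be its minimum over $B$-bounded plans. Every greedy allocation is a $1$-bounded plan, so
$$\Lambda\le\Lambda_B\le\sigma_*^2,\qquad\Lambda_B\downarrow\Lambda\quad\text{as }B\to\infty.$$

### B. Optimal Functions and Allocation Decisions

The optimum is described by a form of Elfving's duality for multiresponse experiments [4], [5].

**Theorem 1.** *For every instance,*
$$\sqrt\Lambda=\inf_{u_1+\dots+u_K=f}\ \sum_k\sigma_k(u_k)=\max_\ell\ \ell(f),\tag{2}$$
*where $\ell$ ranges over the linear functionals with $|\ell(u)|\le\sigma_k(u)$ for all $k$ and $u$. If $\sigma_{k^*}(f)=\sigma_*>0$, then $\Lambda=\sigma_*^2$ if and only if*
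$$|\Gamma_{k^*}(f,u)|\le\sigma_*\,\sigma_k(u)\quad\text{for all }k\text{ and }u.$$

Theorem 1 explains when greedy allocation fails. It fails if another statistic can accurately measure some function $u$ whose error under statistic $k^*$ is strongly correlated with the error for $f$. That other statistic may be poor for $f$ itself.

## IV. Adaptive Multi-Stage Framework

We first describe the algorithm, then bound its error, and finally show that the bound is essentially optimal.

### A. A Multi-Stage Strategy

Fix a bound $B$ and an integer lag $L$. Suppose that statistic $k$ has produced $n_k\ge4L$ samples, and let $\mathbb A$ denote the average over $L<t\le n_k-L$. Dropping the superscript $k$, put
$$\hat\rho=\mathbb A\Big[\frac1{r_k(Y_t)}\Big],\qquad \hat h=\frac1{\hat\rho\,r_k}\Big(u-\frac1{\hat\rho}\,\mathbb A\Big[\frac{u(Y_t)}{r_k(Y_t)}\Big]\Big),$$
$$\hat\sigma_k^2(u)=\mathbb A\Big[\hat h(Y_t)^2+2\sum_{l=1}^L\hat h(Y_t)\hat h(Y_{t+l})\Big].\tag{3}$$

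This is a quadratic form $u^\top\hat\Gamma_ku$, whose symmetric matrix may be indefinite. Let $D_k$ be a nonnegative diagonal matrix of least trace such that $\hat\Gamma_k+D_k\succeq0$. Define the optimistic cost
$$\Phi_k(g)=g^\top(\hat\Gamma_k+D_k)g-B^2\Big(\operatorname{tr}D_k+\frac{C_0L^2}{\sqrt{n_k}}\Big),\tag{4}$$
where $C_0$, which depends only on $R$, is the constant of Lemma 2 in the Appendix.

**Algorithm 1: Adaptive Multi-Stage Sampling $(M,B,L)$**

1. Draw $4L$ pilot samples from each statistic. Set $M'=M-5K^2L$ and $T=M'$.
2. While $T>0$, run one stage:
   - choose a $B$-bounded plan minimizing $\sum_ka_k\Phi_k(g_k)$;
   - set $m=\min\{T,\ \min_{k:a_k>0}n_k/a_k\}$;
   - draw $\lceil a_km\rceil$ new samples from each statistic with $a_k>0$;
   - record $m\sum_{k:a_k>0}a_k\hat\mu_k(g_k;\lceil a_km\rceil)$, using only the new samples;
   - replace $T$ by $T-m$, and update every $n_k$ and $\Phi_k$.
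3. Output the sum of the recorded values divided by $M'$.

Each $D_k$ solves a semidefinite program. The choice of plan is a second-order cone program in the variables $a_k$ and $a_kg_k$. There are at most $K\log_2M+1$ stages.

### B. Finite-Budget Performance

**Theorem 2.** *Let $B\ge2$, $L\ge3\tau\lceil\log_2M\rceil$ and $M\ge\max\{d,10K^2L\}$. On every instance, Algorithm 1 uses at most $M$ samples and*
$$M\,\mathbb E(\hat f-\bar f)^2\le\Lambda_B+CB^2L^6\left(\frac1{\sqrt M}+\min\Big\{\frac{\kappa d}M,\sqrt{\frac dM}\Big\}\right),\tag{5}$$
*where $C$ depends only on $K$ and $R$. Every reversible instance has $\kappa\le4R\tau$.*

Theorem 2 bounds the actual mean squared error, including the effects of re-weighting, of the starting states and of adaptation. It needs no gap between the statistics and no lower bound on the frequency of a profile. Letting $B$ and $L$ grow slowly removes the need to know $\tau$.

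**Corollary 1.** *With $B=L=\lceil\ln^2M\rceil$, Algorithm 1 satisfies*
$$\limsup_{M\to\infty}M\,\mathbb E(\hat f-\bar f)^2\le\Lambda$$
*on every instance. So does the two-stage strategy that draws $\lceil M^{2/3}\rceil$ pilot samples from each statistic and then runs a single stage with $m=M'=M-K\lceil M^{2/3}\rceil-K$.*

Corollary 1 replaces the limit $\sigma_*^2$ of [1] by $\Lambda$, with the same walks and the same number of stages.

### C. Optimality of the Leading Term and the Remainder

The next result shows that nonlinear estimators and further adaptation cannot lower the leading term.

**Theorem 3.** *Every instance lies at $\theta=0$ on a smooth curve of instances, with the same $f$, $r_k$, state spaces and allowed transitions, such that for all sufficiently small $\varepsilon>0$,*
$$\liminf_{M\to\infty}\ \inf_{\text{strategies}}\ \sup_{|\theta|\le\varepsilon}M\,\mathbb E_\theta(\hat f-\bar f_\theta)^2\ge\Lambda.$$
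*Here $\Lambda$ is the value at $\theta=0$. If the instance is reversible, so is the whole curve.*

For the remainder, fix $K\ge2$, $R\ge1$, $\tau\ge1$ and $B\ge2$. Define the minimax excess
$$\mathcal E(M,d)=\inf_{\text{strategies}}\ \sup_{\text{instances}}\big[M\,\mathbb E(\hat f-\bar f)^2-\Lambda_B\big],$$
where the supremum is over reversible instances with these parameters and $d$ profiles.

**Theorem 4.** *There are positive constants $c,C,M_0$, depending only on $K,R,\tau,B$, such that for $M\ge M_0$ and $2\le d\le M$,*
$$c\Big(\frac1{\sqrt M}+\frac dM\Big)\le\mathcal E(M,d)\le C(\ln M)^6\Big(\frac1{\sqrt M}+\frac dM\Big).$$

Theorem 4 separates two costs. Learning the allocation costs $M^{-1/2}$, and this is already needed to select the better of two statistics. Learning the functions costs $d/M$. Up to logarithms, competing with $\Lambda_B$ is therefore no harder than competing with $\sigma_*^2$ as long as $d\le\sqrt M$. When $d$ is proportional to $M$, no strategy approaches $\Lambda_B$ uniformly.

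## V. Evaluation in a Two-Graph Network

We compute the gain exactly in a small family, which also underlies Theorem 4. A profile is a pair $(z,b)\in\{\pm1\}^2$, the law $\mu$ is uniform, $r_1=r_2=1$, and $f=z$. For $0<\gamma<1$, put $\gamma_k=(-1)^k\gamma$ and
$$P_k\big((z,b),(z',b')\big)=\tfrac14(1+\gamma_kzb')(1+\gamma_kz'b).\tag{6}$$
For rational $\gamma$, these are the profile sequences of simple random walks on two regular graphs. To build graph $k$, take four equal classes of users and give each user in class $x$ a number of neighbors in class $x'$ proportional to $P_k(x,x')$.

The orthogonal functions $z+b$, $z-b$ and $zb$ are eigenfunctions of $P_k$, with eigenvalues $\gamma_k$, $-\gamma_k$ and $\gamma^2$. An eigenvalue $\lambda$ multiplies the variance by $(1+\lambda)/(1-\lambda)$. Hence
$$\sigma_k^2(z)=\sigma_k^2(b)=\frac{1+\gamma^2}{1-\gamma^2},\qquad\Gamma_k(z,b)=\frac{2\gamma_k}{1-\gamma^2}.$$

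Consider the $2$-bounded plan
$$a_1=a_2=\tfrac12,\qquad g_k=z-\frac{2\gamma_k}{1+\gamma^2}\,b,\tag{7}$$
and put $\Lambda^\circ=(1-\gamma^2)/(1+\gamma^2)$. Then $\Gamma_k(g_k,u)=\Lambda^\circ\mu(zu)$ for all $u$, so the plan has variance $\Lambda^\circ$. By Cauchy–Schwarz, $\ell(u)=\sqrt{\Lambda^\circ}\,\mu(zu)$ is feasible in (2). Thus $\Lambda=\Lambda_2=\Lambda^\circ$.

| $\gamma$ | $\sigma_*^2$ | $\Lambda$ | Asymptotic budget ratio $\Lambda/\sigma_*^2$ |
|---|---|---|---|
| 0.5 | 1.667 | 0.600 | 36% |
| 0.8 | 4.556 | 0.220 | 4.8% |
| 0.9 | 9.526 | 0.105 | 1.1% |

The ratio tends to zero as $\gamma\to1$. The two statistics are equally efficient for $f$, so selecting between them or averaging their estimates of $\bar f$ gains nothing.

## VI. Related Work

*Selecting the Best Statistic.* Richter [6] analyzed two-stage sampling for the common mean of two normal populations, and Wang et al. [1] posed the problem for graph sampling. For bounded independent samples, Neufeld et al. [2] obtained an excess of $\tilde O(\sqrt{K/M})$ over $\sigma_*^2$ by a reduction to bandits. Lee et al. [7] treat several targets and costs, with an oracle that uses one source per target. Theorem 2 allows dependent samples and has a smaller leading term.

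*Combining Biased Samples.* Weights that depend on the sampled point appear in Vardi's estimator [8], in multiple importance sampling [9] and in MBAR [10]. Their efficiency theory concerns independent draws. Doss and Tan [11] allow for autocorrelation through a constant weight for each chain. When all $r_k$ coincide, as in Section V, the estimators of [8], [10] and [11] are weighted averages of the sample means of $f$.

The method dTRAM [12] does exploit the dynamics, by maximum likelihood for given trajectories of fully observed reversible chains. Kessler, Schick and Wefelmeyer [13] found the information carried by the marginal law of one chain, and Theorem 3 extends that line of argument to adaptive sampling from several partly observed chains.

*Optimal and Adaptive Design.* The duality in Theorem 1 is due to Elfving [4]. Its multiresponse form is due to Sagnol [5] and to Dette and Holland-Letz [14]. For independent observations, Gupta et al. [15] and Biswas and Zhu [16] learn allocations that asymptotically attain the best pooled variance, and Cowen-Breen et al. [17] prove a minimax result for a given covariance. These are the closest precedents for a benchmark below the best single source. Our contribution is the finite-budget theory for Markov samplers, in particular the matching dependence on $M$ and $d$ in Theorem 4, which to our knowledge is new.

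*Techniques.* Optimism with stages that end when a count doubles is taken from [18]. Absorbing estimation error into the excess risk is the localization method of learning theory [19]. We bound $\operatorname{tr}D_k$ by the rounding argument of Nemirovski, Roos and Terlaky [20]. The lower bounds use the van Trees inequality [21], the missing-information identity [22], and the standard two-point and random-sign constructions.

## VII. Conclusions

Letting the statistics measure different functions lowers the optimal asymptotic variance from $\sigma_*^2$ to $\Lambda$. For reversible walks, the best bounded plan can be learned at the minimax cost $M^{-1/2}+d/M$, up to logarithmic factors. We have not closed the logarithmic gap or optimized the dependence on $K$, $R$, $B$ and $\tau$. The lower bounds concern the model of Section II, and do not cover crawlers that move one walker between graphs or use further knowledge of the kernels.

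## Appendix

Functions of the profile are also regarded as functions of the state. We drop the index $k$ when treating one chain. Through the proof of Corollary 1, constants $C$ depend only on $K$ and $R$.

**Proof of Theorem 1:** Let $p(u)=\inf\{\sum_k\sigma_k(u_k):\sum_ku_k=u\}$. This is a seminorm, and $p\le\sigma_k$ for every $k$. By Jensen's inequality, every plan satisfies
$$\varsigma(\mathbf a,\mathbf g)\ge\Big(\sum_k\sigma_k(a_kg_k)\Big)^2\ge p(f)^2.$$
Conversely, given $\sum_ku_k=f$ and $\delta>0$, take $a_k\propto\sigma_k(u_k)+\delta$ and $g_k=u_k/a_k$. This plan has $\varsigma\le(\sum_k\sigma_k(u_k)+K\delta)^2$. Hence $\Lambda=p(f)^2$.

Every feasible $\ell$ satisfies $\ell\le p$. The Hahn–Banach theorem gives an $\ell$ with $|\ell|\le p$ and $\ell(f)=p(f)$, which proves (2).

Suppose that a feasible $\ell$ has $\ell(f)=\sigma_*>0$. Then $s\mapsto\sigma_{k^*}(f+su)-\ell(f+su)$ is minimal at $s=0$, and differentiation gives $\ell=\Gamma_{k^*}(f,\cdot)/\sigma_*$. So $\Lambda=\sigma_*^2$ exactly when this functional is feasible. ∎

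Theorem 2 needs two lemmas.

**Lemma 1.** *Let $\|u\|_\infty\le1$ and $m\ge1$. Then $\sigma^2(u)\le C\tau$. From any starting state,*
$$m(\hat\mu(u;m)-\mu(u))=Z+Z',$$
*where $\mathbb EZ=0$, $|\mathbb EZ^2-m\sigma^2(u)|\le C\tau^3$ and $\|Z'\|_2\le C\tau^2$.*

*Proof.* We use the usual martingale decomposition. Let $\pi(h)=0$ and $\|h\|_\infty\le2R$. By (1), $G=\sum_{l\ge0}P^lh$ satisfies $\|G\|_\infty\le C\tau$, and
$$\sum_{t=1}^mh(X_t)=\sum_{t=1}^m\big[G(X_t)-PG(X_{t-1})\big]+PG(X_0)-PG(X_m).\tag{8}$$
The sum on the right is a martingale with increments bounded by $C\tau$. Its conditional variances are $v(X_{t-1})$, where $v=P(G^2)-(PG)^2\le C\tau^2$, and
$$\pi(v)=\pi(h(2G-h))=V(h,h)\le C\tau.$$
By (1), the second moment of the martingale is within $C\tau^3$ of $mV(h,h)$. By Azuma's inequality, the left side of (8) has $L^4$ norm at most $C\tau\sqrt m$.

Apply this to $S=\sum_tHu(Y_t)$ and $S'=\sum_t(\mu(r)/r(Y_t)-1)$. The estimation error is $e=S/(m+S')$, and $m+S'\ge m/R$. Thus $me=S-eS'$, with
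$$\|eS'\|_2\le(R/m)\|S\|_4\|S'\|_4\le C\tau^2.$$
Take $Z$ to be the martingale part of $S$. ∎

**Lemma 2.** *Assume the conditions of Theorem 2, and fix a statistic and $u^\circ\in[-1,1]^d$. With probability at least $1-3M^{-2}$, for all sample sizes $4L\le n\le M$ and all $u\in[-1,1]^d$,*
$$|\hat\sigma^2(u^\circ)-\sigma^2(u^\circ)|\le C_0L^2/\sqrt n,\tag{9}$$
$$|\hat\sigma^2(u)-\sigma^2(u)|\le C_0\Big(\frac{L^2}{\sqrt n}+L^2\sqrt{\frac{d\operatorname{Var}_\mu(u-u^\circ)}n}+\frac{L^3d}n\Big).\tag{10}$$
*The constant $C_0$ depends only on $R$.*

*Proof.* Divide the windows $(Y_t,\dots,Y_{t+L})$, $L<t\le M-L$, into $2L$ classes according to $t$ modulo $2L$. Consecutive windows in a class are $L$ steps apart, and the first begins at least $L$ steps after the start. By (1), a class of $m$ windows is within $mM^{-3}$, in total variation, of $m$ independent stationary windows. These errors sum to at most $M^{-2}$.

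Let $\mathcal F$ be a fixed finite family of window functions bounded by $8$, and put $x=\ln(2|\mathcal F|M^3)$. Apply Bernstein's inequality to every initial segment of every class, and add over the classes using Cauchy–Schwarz. Except with additional probability $M^{-2}$,
$$|\mathbb AF-\mathbb E_\pi F|\le C\Big(\sqrt{\mathbb E_\pi[F^2]\,Lx/n}+Lx/n\Big)\tag{11}$$
for all $F\in\mathcal F$ and $4L\le n\le M$.

Associate with $u$ the $9(L+1)$ functions
$$F_u=p(Y_t)\,p'(Y_{t+l}),\qquad p,p'\in\{1,\ 1/r,\ (u-\mu(u))/r\},\quad0\le l\le L.$$
They are bounded by $4$. We apply (11) to two families.

The first family consists of the $F_{u^\circ}$, so $x\le CL$. Since the deviations are also bounded by $8$, they are at most $CL/\sqrt n$.

The second consists of the differences $F_u-F_{u^\circ}$, with $u$ in the grid of mesh $1/M$ in $[-1,1]^d$. Here $x\le CdL$. Also $\mathbb E_\pi(F_u-F_{u^\circ})^2\le C\operatorname{Var}_\mu(u-u^\circ)$, because $\nu\le R\mu$. These deviations are therefore at most
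$$C\Big(L\sqrt{d\operatorname{Var}_\mu(u-u^\circ)/n}+L^2d/n\Big).$$
Rounding $u$ to the grid changes $F_u$ by at most $C/M$, so the bound extends to the whole cube.

The estimator (3) is a sum of $2L+1$ terms. Each is a fixed polynomial in the averages $\mathbb AF_u$ and in $1/\hat\rho$, where $\hat\rho\ge1/R$ is itself one of these averages. It is thus $CL$-Lipschitz in the averages, in the maximum norm. At their stationary values it equals the series for $\sigma^2(u)$ truncated at lag $L$. By (1), the omitted tail is at most $C\tau M^{-3}$. This gives (9) and (10). ∎

**Proof of Theorem 2:** Write $m^j$, $(\mathbf a^j,\mathbf g^j)$ and $n_k^j$ for the length, the plan and the initial counts of stage $j$. Put $\varsigma_j=\varsigma(\mathbf a^j,\mathbf g^j)$ and
$$\Delta(n)=L^4\big(n^{-1/2}+\min\{\kappa d/n,\sqrt{d/n}\}\big).$$

*Step 1: the budget.* The pilot and the first $KL$ stages use at most $4KL+M'+K^2L\le M$ samples. Every stage except the last doubles some $n_k$. Hence there are at most $K\log_2M+1\le KL$ stages. Moreover $n_k^{j+1}\le2n_k^j$.

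*Step 2: reduction to the variances of the plans.* Since $\sum_jm^j=M'$ and $\sum_ka_k^j\mu(g_k^j)=\bar f$,
$$M'(\hat f-\bar f)=\sum_{j,k}m^ja_k^j\big[\hat\mu_k(g_k^j;\lceil m^ja_k^j\rceil)-\mu(g_k^j)\big].$$
Apply Lemma 1 to each term, conditionally on all states visited before its stage. The term carries a factor $m^ja_k^j/\lceil m^ja_k^j\rceil\le1$. Its centered part therefore has conditional variance at most $m^ja_k^j\sigma_k^2(g_k^j)+CB^2\tau^3$, and its remainder has $L^2$ norm at most $CB\tau^2$.

The centered parts are conditionally independent within a stage and orthogonal across stages. There are at most $K^2L$ terms, and $\tau\le L$. Thus
$$M'\|\hat f-\bar f\|_2\le\Big(\mathbb E\sum_jm^j\varsigma_j+CB^2L^4\Big)^{1/2}+CBL^3.$$
Squaring and using $\varsigma_j\le CB^2L$ gives
$$M'^2\,\mathbb E(\hat f-\bar f)^2\le\mathbb E\sum_jm^j\varsigma_j+CB^2L^6\sqrt M.\tag{12}$$

*Step 3: quadratic growth.* We claim that there are deterministic $g_k^\circ\in[-B,B]^d$ such that every $B$-bounded plan satisfies
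$$\sum_ka_k\sigma_k^2(g_k-g_k^\circ)\le\varsigma(\mathbf a,\mathbf g)-\Lambda_B.\tag{13}$$

Let $\Lambda_B(u)$ be the optimum with target $u\in[-B,B]^d$ in place of $f$. It is finite and convex in $u$, because the problem is jointly convex in the variables $a_k$ and $a_kg_k$. Since $f$ is interior to the cube, $\Lambda_B(\cdot)$ has a subgradient $\varphi$ at $f$. As $\sigma_k^2(g)\ge\Lambda_B(g)$, the quadratic function
$$c_k(g)=\sigma_k^2(g)-\Lambda_B-\varphi(g-f)$$
is nonnegative on the cube. Let $g_k^\circ$ minimize it there. First-order optimality gives
$$c_k(g)=c_k(g_k^\circ)+\nabla c_k(g_k^\circ)\cdot(g-g_k^\circ)+\sigma_k^2(g-g_k^\circ)\ge\sigma_k^2(g-g_k^\circ).$$
Every plan has $\sum_ka_kc_k(g_k)=\varsigma(\mathbf a,\mathbf g)-\Lambda_B$, and (13) follows.

*Step 4: accuracy of the costs.* Generate the first $M$ steps of each chain in advance. Apply Lemma 2 to each $k$ with $u^\circ=0$, $g_k^\circ/B$ and $g_k^*/B$, where $(\mathbf a^*,\mathbf g^*)$ attains $\Lambda_B$. All the conclusions hold on an event $\Omega$ of probability at least $1-9K/M^2$. On $\Omega$, for these centers and all $u\in[-1,1]^d$,
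$$|\hat\sigma_k^2(u)-\sigma_k^2(u)|\le\tfrac12\sigma_k^2(u-u^\circ)+C\Delta(n_k).\tag{14}$$
The bound with $\kappa d/n$ follows from (10), the definition of $\kappa$ and the arithmetic–geometric mean inequality. The bound with $\sqrt{d/n}$ follows from (10) when $d\le n$, and from $|\hat\sigma_k^2(u)|+\sigma_k^2(u)\le CL$ when $d>n$.

Taking $u^\circ=0$ gives $-u^\top\hat\Gamma_ku\le C\Delta(n_k)$ on the unit cube. By semidefinite duality, with both problems strictly feasible,
$$\operatorname{tr}D_k=\max\{-\operatorname{tr}(\hat\Gamma_kW):W\succeq0,\ W_{yy}\le1\text{ for all }y\}.$$
Following [20], write a maximizer as $W=AA^\top$ with $A^\top\hat\Gamma_kA$ diagonal. Every sign vector $\xi$ then satisfies $-(A\xi)^\top\hat\Gamma_k(A\xi)=\operatorname{tr}D_k$. The rows of $A$ have Euclidean norm at most one, so Hoeffding's inequality yields a $\xi$ with $\|A\xi\|_\infty^2\le2\ln(4d)$. Consequently
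$$\operatorname{tr}D_k\le CL\,\Delta(n_k).\tag{15}$$

*Step 5: the excess of one stage.* On $[-B,B]^d$ we have $0\le g^\top D_kg\le B^2\operatorname{tr}D_k$. On $\Omega$, (4) and (9) therefore give $\Phi_k(g_k^*)\le\sigma_k^2(g_k^*)$. Hence the chosen plan satisfies $\sum_ka_k^j\Phi_k(g_k^j)\le\Lambda_B$.

By (14) with center $g_k^\circ/B$, and by (15),
$$\sigma_k^2(g_k^j)\le\Phi_k(g_k^j)+\tfrac12\sigma_k^2(g_k^j-g_k^\circ)+CB^2L\,\Delta(n_k^j).$$
Multiply by $a_k^j$, sum over $k$, and absorb the middle term by (13). We obtain
$$\varsigma_j-\Lambda_B\le CB^2L\sum_ka_k^j\Delta(n_k^j)\qquad\text{on }\Omega.\tag{16}$$

*Step 6: summation.* The function $\Delta$ decreases and satisfies $\Delta(n)\le2\Delta(2n)$. Also $m^ja_k^j\le n_k^{j+1}-n_k^j\le n_k^j$. Therefore, for each $k$,
$$\sum_jm^ja_k^j\Delta(n_k^j)\le2\sum_{n=1}^M\Delta(n)\le CLM\Delta(M).$$
Off $\Omega$ we use $\varsigma_j\le CB^2L$. Altogether,
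$$\mathbb E\sum_jm^j\varsigma_j\le M'\Lambda_B+CB^2L^2M\Delta(M).$$
Insert this into (12). Since $M'\ge M/2$, $M/M'\le1+CL/M$ and $\Lambda_B\le CL$, we obtain (5).

*Step 7: reversible chains.* By (1), each nontrivial eigenvalue satisfies $|\lambda|\le2^{-1/\tau}$, so $(1+\lambda)/(1-\lambda)\ge1/(4\tau)$. The spectral decomposition gives
$$\sigma^2(u)\ge\frac{\pi((Hu)^2)}{4\tau}\ge\frac{\operatorname{Var}_\mu(u)}{4R\tau}.\qquad∎$$

**Proof of Corollary 1:** For a fixed instance, the conditions of Theorem 2 hold for large $M$. The remainder in (5) tends to zero, and $\Lambda_B\to\Lambda$.

The proofs of (12) and (16) also apply to the two-stage strategy, since they do not use the rule for the stage length. For that strategy $M/M'\to1$ and $B^2L\Delta(\lceil M^{2/3}\rceil)\to0$, which gives the same limit. ∎

The lower bounds concern Bayes risks, so we may assume that the strategy is deterministic and takes exactly $M$ samples. We use the van Trees inequality [21] in the following form. Suppose that the data range over a finite set, with positive probabilities that are smooth in $\theta$ and with Fisher information $\mathcal I(\theta)$. If $\theta$ has density $\varepsilon^{-1}\cos^2(\pi\theta/2\varepsilon)$ on $[-\varepsilon,\varepsilon]$ and $\bar f_\theta$ is smooth, then
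$$\mathbb E(\hat f-\bar f_\theta)^2\ge\frac{(\mathbb E\,\partial_\theta\bar f_\theta)^2}{\mathbb E\,\mathcal I(\theta)+\pi^2/\varepsilon^2}.\tag{17}$$

**Lemma 3.** *Let $P_{k,\theta}$ be smooth families of ergodic kernels with fixed supports and starting states. Let $i_k(x)$ be the Fisher information of one transition from $x$, and let $I_k(\theta)$ be its stationary mean. For any strategy, the score $S$ of all the states visited satisfies*
$$\mathbb E_\theta S^2=\mathbb E_\theta\sum_{t=1}^Mi_{k_t}(x_t)\le M\max_kI_k(\theta)+C,$$
*where step $t$ advances chain $k_t$ from state $x_t$. The constant depends only on $K$ and on bounds for the $i_k$ and the mixing times.*

*Proof.* The scores of successive transitions are martingale differences, which gives the equality. Let $G_k=\sum_{l\ge0}P_{k,\theta}^l(i_k-I_k)$, which is bounded by (1). Consider the sum over $k$ of $G_k$ evaluated at the current state of chain $k$. Its conditional expected decrease at step $t$ is $i_{k_t}(x_t)-I_{k_t}$. Summing over $t$ gives the inequality. ∎

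**Proof of Theorem 3:** Discard the profiles of zero mass, and let $\ell$ attain the maximum in (2). Since $\sigma_k(1)=0$, we have $\ell(1)=0$. Viewing $\ell$ as a signed measure, $\mu_\theta=\mu+\theta\ell$ is a distribution for small $\theta$, and $\bar f_\theta=\bar f+\theta\sqrt\Lambda$. For each chain we construct a perturbation with profile law $\nu_\theta=r\mu_\theta/\mu_\theta(r)$ and with $I(0)\le1$.

For $h\in\mathbb R^{\mathcal Y}$, let $e^{\psi(h)}$ and $v_h$ be the Perron root and the normalized right Perron vector of the matrix $P(x,x')e^{h(x')}$. Both are smooth in $h$. Define the exponentially tilted kernel
$$P^h(x,x')=P(x,x')\,e^{h(x')-\psi(h)}\,v_h(x')/v_h(x).$$
It has the same support as $P$. If $P$ is reversible, then $P^h$ is reversible with respect to a multiple of $\pi e^hv_h^2$.

The score of $P^h$ in a direction $g$ is $g(x')-\partial_g\psi+w(x')-w(x)$, where $w=\partial_g\log v_h$. It has conditional mean zero, so $\nabla\psi(h)$ is the stationary profile law of $P^h$. At $h=0$, the scores along a path sum to $\sum_t(g(Y_t)-\nu(g))+O(1)$, so the stationary information is $V(g,g)$. The information also equals the stationary mean of $-\partial_g^2\log P^h$, which is $\partial_g^2\psi$. Hence $\nabla^2\psi(0)=V$.

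Let $\mathcal N=\{g:V(g,g)=0\}$. For $g\in\mathcal N$, the martingale increments in (8), applied to $g-\nu(g)$, vanish on every allowed transition. On these transitions, $g(x')-\nu(g)=PG(x)-PG(x')$. So $g$ has stationary mean $\nu(g)$ under every $P^h$. It follows that $\nabla\psi$ maps $\mathcal N^\perp$ into $\nu+\mathcal N^\perp$, and it is a local diffeomorphism between these spaces at $0$.

For any $g$, put $u_g=r(g-\nu(g))/\mu(r)$. Then $\mu(u_g)=0$ and $Hu_g=g-\nu(g)$, so
$$\nu_\theta(g)-\nu(g)=\theta\,\frac{\mu(r)}{\mu_\theta(r)}\,\ell(u_g),\qquad|\ell(u_g)|\le\sigma(u_g)=\sqrt{V(g,g)}.$$
In particular $\nu_\theta\in\nu+\mathcal N^\perp$. There is therefore a smooth curve $h_\theta$ with $h_0=0$ and $\nabla\psi(h_\theta)=\nu_\theta$. Its derivative $\dot h$ at $0$ satisfies $V(\dot h,g)=\ell(u_g)\le\sqrt{V(g,g)}$. Taking $g=\dot h$ gives $I(0)=V(\dot h,\dot h)\le1$.

Perturb every chain in this way, and reveal all visited states to the estimator. By Lemma 3 and (17) with width $\varepsilon'\le\varepsilon$, the limit inferior in the theorem is at least
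$$\Lambda\Big/\max\Big\{1,\ \sup_{|\theta|\le\varepsilon'}\max_kI_k(\theta)\Big\}.$$
Let $\varepsilon'\to0$ and use the continuity of $I_k$. ∎

**Proof of Theorem 4:** The upper bound is Theorem 2 with $L=3\tau\lceil\log_2M\rceil$. For the lower bound we show that, for large $M$,
$$\mathcal E(M,d)\ge c/\sqrt M\qquad\text{and}\qquad\mathcal E(M,d)\ge cd/M-C/\sqrt M.\tag{18}$$
A suitable convex combination of the two proves the theorem. All instances below are reversible, with $r_k=1$ and mixing time $1$. Unused profiles have mass zero.

*Part 1: the cost of the allocation.* The profile is $z\in\{\pm1\}$, with mean $\bar f_\theta=\sin\theta$, and $f=z$. Let $\varepsilon=M^{-1/6}$ and $\delta=c_1/\sqrt M$. Draw $J$ uniformly from $\{1,2\}$. Statistic $J$ produces independent samples. Every other statistic keeps its state with probability $\delta$, and otherwise draws a fresh sample.

A transition of statistic $J$ has information $1$. A transition of another statistic from $z$ has information
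$$\frac{(1-\delta)^2\cos^2\theta}{1-(\delta z+(1-\delta)\sin\theta)^2}\le1-\delta,$$
because the denominator is at least $(1-\delta)\cos^2\theta$.

For fixed $\theta$, the chain rule bounds the relative entropy between the runs under $J=1$ and $J=2$ by $CM\delta^2$. For a small constant $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$. The expected number of samples from statistic $J$, averaged over $J$, is then at most $3M/4$. By the equality in Lemma 3, the run together with $J$ has information at most $M(1-\delta/4)$.

Now (17) gives
$$M\,\mathbb E(\hat f-\bar f_\theta)^2\ge\frac{(\mathbb E\cos\theta)^2}{1-\delta/4+\pi^2M^{-2/3}}.$$
We have $(\mathbb E\cos\theta)^2\ge\mathbb E\cos^2\theta-\varepsilon^4$ and $\Lambda_B\le\cos^2\theta$. The average excess is thus at least $c\delta-CM^{-2/3}$, which proves the first inequality in (18).

*Part 2: the cost of the functions.* We may assume $d\ge4$, since otherwise Part 1 implies the second inequality. Put
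$$N=\lfloor d/4\rfloor,\qquad n=M/N\ge4,\qquad\gamma^2=c_2/n,\qquad\varepsilon=M^{-1/4},$$
where $c_2$ is a small absolute constant. For $k\le K$, let $\gamma_k=(-1)^k\gamma$ and
$$q_k(z,b)=\frac{(1+\gamma_kzb)(1+\theta z)(1-\gamma_k\theta b)}{4(1-\gamma^2\theta^2)}.$$
Under $q_k$, the bit $b$ is uniform. The marginal law $q$ of $z$ does not depend on $k$, and its mean is
$$\bar f_\theta=\frac{\theta(1-\gamma^2)}{1-\gamma^2\theta^2},\qquad\text{so that}\quad\partial_\theta\bar f_\theta\ge1-\gamma^2.$$
The kernels
$$P_{k,\theta}\big((z,b),(z',b')\big)=2q_k(z,b')\,q_k(z',b)/q(z)\tag{19}$$
are reversible with the common stationary law $q(z)/2$. They reduce to (6) at $\theta=0$.

A stationary pair of consecutive states has law $q_k(z,b')q_k(z',b)$. So $I_k(\theta)$ is twice the information of $q_k$ minus that of $q$. At $\theta=0$ this is $2(1-\gamma^2)-(1-\gamma^2)^2=1-\gamma^4$.

The map $(z,b)\mapsto(-z,-b)$ reverses the sign of $\theta$ and of the functions in (7). Hence $I_k(\theta)$ and the variance $\varsigma_\theta$ of plan (7) are even in $\theta$. They are smooth in $(\theta,\gamma)$, so uniformly for small $\theta$ and $\gamma$,
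$$I_k(\theta)\le1-\gamma^4+C\theta^2,\qquad\varsigma_\theta\le\Lambda^\circ+C\theta^2.\tag{20}$$

We now conceal $b$. Draw $\beta$ uniformly from $\{\pm1\}^N$. Attach to each sample a fresh uniform index $i\in\{1,\dots,N\}$, and let its profile be $(z,\beta_ib,i)$, with $f=z$. The starting states are fixed and are not observed. For each $\beta$ and $\theta$ this is a reversible instance with $4N\le d$ profiles. Within that instance $b$ is a function of the profile, so plan (7) is available and $\Lambda_B\le\Lambda^\circ+C\varepsilon^2$.

Fix $\theta$. Let $\mathcal D$ be the observed run, and let $S$ be the score of $(\beta,\mathcal D)$. The score of $\mathcal D$ alone is $\mathbb E[S\mid\mathcal D]$. By Lemma 3, applied for each $\beta$, and by (20),
$$\mathcal I(\theta)=\mathbb ES^2-\mathbb E\operatorname{Var}(S\mid\mathcal D)\le M(1-\gamma^4)+C\sqrt M-\mathbb E\operatorname{Var}(S\mid\mathcal D).\tag{21}$$
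We show that the last term is at least $c_2N/4$.

Let $k_t$, $b_t$ and $i_t$ be the statistic, the bit and the index of the $t$-th sample of the run. Put
$$U_i=\sum_{t=1}^M(-1)^{k_t}b_t\mathbf 1\{i_t=i\},\qquad U=\sum_{i=1}^NU_i.$$
The score of a transition (19) depends on the bits only through the term $-\gamma_k(b+b')/(1-\gamma^2\theta^2)$. Therefore
$$S=(\text{a function of }\mathcal D)-\frac{2\gamma}{1-\gamma^2\theta^2}(U+U'),\qquad|U'|\le K,\tag{22}$$
where $U'$ accounts for the ends of the $K$ paths.

Given $\mathcal D$, each factor $q_k$ in the likelihood involves at most one $\beta_i$, and the choices of the strategy contribute no further factor. The $\beta_i$ are thus conditionally independent. Each $U_i$ is $\beta_i$ times a function of $\mathcal D$. Writing $\eta_i=\mathbb E[\beta_i\mid\mathcal D]$, we get
$$\operatorname{Var}(U\mid\mathcal D)=\sum_iU_i^2(1-\eta_i^2).\tag{23}$$

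Condition on $\beta$ and the past. An increment of $U_i$ lies in $\{0,\pm1\}$, is nonzero with probability $1/N$, and has mean at most $2\gamma/N$ in absolute value. So $U_i$ is a martingale plus a drift of size at most $2\gamma n=2\sqrt{c_2n}$. The martingale increments are bounded by $2$ and have conditional variances in $[1/(2N),1/N]$. For small $c_2$, orthogonality and Rosenthal's martingale inequality give
$$\mathbb EU_i^2\ge n/4,\qquad\mathbb EU_i^4\le Cn^2,\tag{24}$$
with $C$ absolute.

Next compare two sign vectors that differ only in $\beta_i$. The likelihood ratio of an observed transition is $1+O(\gamma)$, and it equals $1$ unless the transition begins or ends at a sample with index $i$. The expected number of such transitions is at most $2n$. Bounding each conditional relative entropy by the $\chi^2$ divergence, the two laws of $\mathcal D$ have relative entropy at most $C\gamma^2n=Cc_2$. By Pinsker's inequality and convexity, the laws of $\mathcal D$ given $\beta_i=1$ and given $\beta_i=-1$ are at total variation distance at most $C\sqrt{c_2}$. This distance equals $\mathbb E|\eta_i|$.

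By Cauchy–Schwarz and (24),
$$\mathbb E[U_i^2\eta_i^2]\le(\mathbb EU_i^4)^{1/2}(\mathbb E|\eta_i|)^{1/2}\le Cc_2^{1/4}n\le n/8$$
once $c_2$ is small enough. Hence (23) gives $\mathbb E\operatorname{Var}(U\mid\mathcal D)\ge Nn/8=M/8$. By (22), for large $M$,
$$\mathbb E\operatorname{Var}(S\mid\mathcal D)\ge4\gamma^2\big(\sqrt{M/8}-K\big)^2\ge\gamma^2M/4=c_2N/4.$$

Finally, (17) and (21) yield
$$M\,\mathbb E(\hat f-\bar f_\theta)^2\ge\frac{(1-\gamma^2)^2}{1-\gamma^4-c_2N/(4M)+C/\sqrt M}\ge\Lambda^\circ+\frac{cN}M-\frac C{\sqrt M}.$$
Every instance in the support of the prior has $\Lambda_B\le\Lambda^\circ+C/\sqrt M$, and $N\ge d/8$. This proves the second inequality in (18). ∎
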